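# A Sharp Replacement for the Infinite Edges in Max-Flow Models of Non-convex Multi-labeling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the constraint that keeps the layers ordered in max-flow/min-cut models of image labeling. It is normally enforced by reverse edges of infinite capacity, and we determine how much of this capacity is needed. For finitely many labels, a bounded data term $\rho$ and positive Lipschitz spatial capacities, we give an explicit pointwise penalty that replaces the constraint exactly. In dimension at least two, no smaller penalty works independently of the data elsewhere in the image. For total variation regularization the penalty is $\rho-\rho^{**}$, the gap between the data term and its convex envelope in the label. Hence nonnegative data always admit a maximal flow with no backflow. In dimension at least two, this property characterizes the capacities that factor into a function of the layer and a function of the position. The penalty $\rho-\rho^{**}$ is also exact for continuous labels with continuous data, and on graphs with convex priors minimized at zero. Finally, total variation labeling on a graph with nonnegative data reduces to undirected minimum cut with no loss in approximation ratio.

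## 1 Introduction

A labeling problem asks for a function $u$ on an image domain, with values in $\{\ell_1<\dots<\ell_n\}$, that minimizes a data term $\rho(u(x),x)$ plus a regularizer. When the regularizer is convex in the label differences, the problem can be solved globally even if $\rho$ is non-convex. One represents $u$ by its upper level sets, places each set in its own layer, and computes a minimum cut. A cut represents a labeling only if it does not fold, that is, only if its layers are nested.

In the discrete setting, Roy and Cox [3] used an undirected layered graph with no device against folds. Boykov, Veksler and Zabih [5] excluded folds by adding a large constant to the data term. Ishikawa and Geiger [4] and Ishikawa [2] excluded them by reverse edges of infinite capacity. These edges have remained standard, including in later compact and memory-efficient constructions [8, 9].

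In the continuous setting, Pock et al. [6] minimized an undirected cut energy, and later imposed monotonicity as a hard constraint [7]. Bae, Yuan, Tai and Boykov [1] built the continuous counterpart of Ishikawa's network. There the infinite edges appear as the absence of any lower bound on the flow between layers. They also remark, without proof, that the undirected energy of [6] enforces monotonicity by itself [1, Sect. 3.6].

### Motivations and Contributions

The model of [1] permits unlimited backflow, while that remark suggests that folds are harmless. We therefore ask: *what is the least price for a fold that makes the layered model exact?*

We answer this for the general spatial capacities $C_i(x)$ of [1], assumed positive and Lipschitz.

- An explicit penalty $\beta^*$, given in (9), is exact (Proposition 1). In dimension $N\ge2$ it is the smallest penalty that is exact regardless of the data elsewhere (Proposition 2).
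- For total variation, $\beta^*=\rho-\rho^{**}$. This does not depend on the strength of the regularizer or on the neighboring data.
- For total variation and $\rho\ge0$, the infinite edges can simply be deleted. For $N\ge 2$, no other Lipschitz capacities have this property for all $\rho\geq 0$ (Propositions 3 and 4).
- The penalty $\rho-\rho^{**}$ remains exact for continuous labels and continuous data, which proves the remark in [1] when $\rho>0$ (Proposition 5). It is also exact on graphs with convex priors minimized at zero (Proposition 6).
- For total variation on a graph with nonnegative, polynomially bounded integer input, we obtain a randomized $(1+\varepsilon)$-approximation. For fixed $\varepsilon$ it has near-linear work and polylogarithmic depth (Proposition 7).

The closest earlier results concern convex data. Hochbaum [10], Darbon and Sigelle [11] and Chambolle [12] showed that the layers of the total variation problem can then be solved independently. This is the case $\beta^*=0$ of our formula. For non-convex data, the Lewy–Stampacchia inequalities for several membranes [13] bound contact forces in a similar spirit, with one operator common to all membranes. Bouchitté and Fragalà [14] announced the existence of bounded calibrations for problems with linear growth, obtained by rearrangement. We therefore do not claim the mere existence of bounded flows as new. To our knowledge, the sharp penalty and the characterization of flows without backflow are new.

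The main step is to remove folds by isotonic regression in the label direction, weighted by the capacities. The usual device, sorting the layers, does not give the sharp constant (Example 1).

## 2 Preliminaries: Layered Cuts and Isotonic Regression

### 2.1 Cuts and Flows

Let $\Omega\subset\mathbb R^N$ be a bounded connected Lipschitz domain. The data are $\rho_j=\rho(\ell_j,\cdot)\in L^\infty(\Omega)$, $j=1,\dots,n$. The capacities $C_1,\dots,C_{n-1}$ are Lipschitz and positive on $\overline\Omega$. We write $t^\pm=\max(\pm t,0)$.

Let $\Lambda=BV(\Omega;[0,1])^{n-1}$. For $\lambda\in\Lambda$ put $\lambda_0=1$, $\lambda_n=0$ and $d_j=\lambda_{j-1}-\lambda_j$. The cut energy of [1] is

$$E(\lambda)=\sum_{j=1}^n\int_\Omega\rho_jd_j\,dx+\sum_{i=1}^{n-1}\int_\Omega C_i|D\lambda_i|.\tag{1}$$

We will often use the identity

$$\sum_{j=1}^n\rho_jd_j=\rho_1+\sum_{i=1}^{n-1}(\rho_{i+1}-\rho_i)\lambda_i.\tag{2}$$

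We call $\lambda$ *ordered* if all $d_j\ge0$. A binary ordered $\lambda$ is a *labeling*, which has label $j$ where $d_j=1$. Let $E^*$ be the minimum of $E$ over ordered $\lambda$; it exists by compactness in $BV$. For ordered $\lambda$ the coarea formula gives $E(\lambda)=\int_0^1E(1_{\{\lambda>t\}})\,dt$. So $E^*$ is also the minimum over labelings, and thresholding an ordered minimizer at almost any level gives an optimal labeling [1, 21].

The regularizer $\int C|Du|$ corresponds to $C_i=(\ell_{i+1}-\ell_i)C$. We call this the *total variation case*.

A *flow* consists of $p_j\in L^1(\Omega)$ and $q_i\in L^\infty(\Omega)^N$ with $p_j\le\rho_j$, $|q_i|\le C_i$ and

$$\int_\Omega(p_{i+1}-p_i)\zeta-q_i\cdot\nabla\zeta\,dx=0\qquad\text{for all }\zeta\in W^{1,1}\cap L^\infty,\quad i=1,\dots,n-1.\tag{3}$$

This is the weak form of $\operatorname{div}q_i-p_i+p_{i+1}=0$ with no flux through $\partial\Omega$. The value of the flow is $\int p_1$. *Backflow* occurs where $p_j<0$.

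Every $\lambda\in\Lambda$ is the limit, in $L^1$ and a.e., of locally Lipschitz $\lambda^k\in\Lambda$ with $\int C_i|\nabla\lambda^k_i|\to\int C_i|D\lambda_i|$. This follows from strict approximation [17, Sect. 3.1] and truncation. Testing (3) with $\lambda_i^k$ and passing to the limit gives

$$\int_\Omega p_1\,dx\le E(\lambda)-\sum_j\int_\Omega(\rho_j-p_j)d_j\,dx\qquad\text{for all }\lambda\in\Lambda.\tag{4}$$

In particular no flow has value above $E^*$.

### 2.2 Isotonic Regression

Given weights $w_i>0$ and a finite sequence $z$, let $\Pi z$ be the nonincreasing sequence $y$ that minimizes $\sum w_i(y_i-z_i)^2$. We use two classical facts [15, Ch. 1]. First,

$$(\Pi z)_i=\min_{a\le i}\max_{c>i}m_{ac},\qquad m_{ac}=\frac{\sum_{k=a}^{c-1}w_kz_k}{\sum_{k=a}^{c-1}w_k}.\tag{5}$$

So $\Pi$ preserves order, preserves the range $[0,1]$, and is 1-Lipschitz in the maximum norm.

Second, a nonincreasing $y$ equals $\Pi z$ if and only if the indices split into *blocks* $\{a,\dots,c-1\}$, on each of which $y$ has a constant value $m$ and

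$$G_j:=\sum_{i=a}^{j-1}w_i(m-z_i)\ge0\quad(a\le j\le c),\qquad G_a=G_c=0.\tag{6}$$

In particular $m=m_{ac}$, and $\Pi$ preserves the weighted sum.

A sequence $\varphi$ is *convex* for the weights $w$ if its slopes $(\varphi_{i+1}-\varphi_i)/w_i$ are nondecreasing. The convex envelope of a sequence is its largest convex minorant.

**Lemma 1.** *Let $\{a,\dots,c-1\}$ be a block of $\Pi z$ with value $m$. Let $r_a,\dots,r_c$ be real numbers, $\varphi$ their convex envelope, and $\gamma=r-\varphi$. Then*

$$\sum_{i=a}^{c-1}(r_{i+1}-r_i)(m-z_i)\le\sum_{j=a+1}^{c-1}\gamma_j\,(z_j-z_{j-1})^+.\tag{7}$$

*Proof.* Let $s_i$ be the slopes of $\varphi$. By (6) and summation by parts,

$$\sum_{i=a}^{c-1}(\varphi_{i+1}-\varphi_i)(m-z_i)=\sum_{i=a}^{c-1}s_i(G_{i+1}-G_i)=-\sum_{j=a+1}^{c-1}(s_j-s_{j-1})G_j\le0.$$

Since $\gamma_a=\gamma_c=0$, we also have

$$\sum_{i=a}^{c-1}(\gamma_{i+1}-\gamma_i)(m-z_i)=\sum_{j=a+1}^{c-1}\gamma_j(z_j-z_{j-1}).$$

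Add the two relations and use $\gamma\ge0$. ∎

## 3 Multilabeling without Infinite Edges

### 3.1 Penalized Min-Cut Model

For nonnegative $\beta_j\in L^\infty(\Omega)$ we drop the ordering constraint and consider

$$E_\beta(\lambda)=E(\lambda)+\sum_{j=2}^{n-1}\int_\Omega\beta_j\,d_j^-\,dx,\qquad\lambda\in\Lambda.\tag{8}$$

Note that $d_1,d_n\ge0$ automatically. We call $\beta$ *exact* if $\inf_\Lambda E_\beta=E^*$.

If $\rho\ge0$ and the reverse edges are given finite capacities $b_j$, the cost of a cut is $E_{\rho+b}$. Thus $\beta=\rho$ describes the network with the reverse edges deleted, and $\beta=2\rho$ describes the undirected network.

Put $L_j=\sum_{i<j}C_i$. For $a\le j\le c$ with $a<c$, put $\theta=\theta_{ajc}=(L_j-L_a)/(L_c-L_a)$. Define, for a.e. $x$,

$$\boxed{\ \beta_j^*=\max_{a\le j\le c,\ a<c}\Big\{\rho_j-(1-\theta)\rho_a-\theta\rho_c+(L_c-L_a)\,|\nabla\theta|\Big\}.\ }\tag{9}$$

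The choices $a=j$ or $c=j$ give zero, so $\beta^*\ge0$ and $\beta_1^*=\beta_n^*=0$. In the total variation case $\theta$ does not depend on $x$, and

$$\beta_j^*=\rho_j-\rho_j^{**},\tag{10}$$

where $\rho^{**}$ is the convex envelope of $\ell_j\mapsto\rho(\ell_j,x)$.

We need a second form of (9). For a unit vector $\nu$ let $r_j^\nu=\rho_j-\nu\cdot\nabla L_j$, and let $\operatorname{conv}$ denote the convex envelope for the weights $C_i(x)$. Differentiating $L_j=(1-\theta)L_a+\theta L_c$ gives

$$(L_c-L_a)\nabla\theta=\nabla L_j-(1-\theta)\nabla L_a-\theta\nabla L_c.$$

The convex envelope at $j$ is the lowest chord over $j$. Hence

$$\beta_j^*=\max_{|\nu|=1}\,(r^\nu-\operatorname{conv}r^\nu)_j.\tag{11}$$

### 3.2 Exactness and Global Optima

For $\lambda\in\Lambda$, let $(\Pi\lambda)(x)$ be the isotonic regression of $(\lambda_1(x),\dots,\lambda_{n-1}(x))$ with weights $C_i(x)$.

**Proposition 1.** *For every $\lambda\in\Lambda$, the function $\Pi\lambda$ belongs to $\Lambda$, is ordered, and satisfies*

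$$E(\Pi\lambda)\le E_{\beta^*}(\lambda).\tag{12}$$

*Every $\beta\ge\beta^*$ is therefore exact, and $\Pi$ maps minimizers of $E_\beta$ to ordered minimizers of $E$. If $\beta_j>\beta^*_j$ a.e. for $2\le j\le n-1$, then every minimizer of $E_\beta$ is already ordered.*

*Proof.* Suppose first that $\lambda$ is locally Lipschitz. By (5), so are the averages $m_{ac}$ and the functions $(\Pi\lambda)_i$. Two locally Lipschitz functions have the same gradient a.e. on the set where they agree. Hence at a.e. $x$, for each block $B=\{a,\dots,c-1\}$ at $x$, we have $\nabla(\Pi\lambda)_i=\nabla m$ for all $i\in B$, where $m=m_{ac}$.

Fix such a point and block. Differentiating $(L_c-L_a)m=\sum_BC_i\lambda_i$ gives

$$(L_c-L_a)\nabla m=\sum_{i\in B}C_i\nabla\lambda_i-\sum_{i\in B}(m-\lambda_i)\nabla C_i.$$

Choose a unit vector $\nu$ with $\nu\cdot\nabla m=|\nabla m|$. Then

$$\sum_{i\in B}C_i|\nabla(\Pi\lambda)_i|\le\sum_{i\in B}C_i|\nabla\lambda_i|-\sum_{i\in B}(m-\lambda_i)\,\nu\cdot\nabla C_i.$$

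By (2), replacing $\lambda_i$ with $(\Pi\lambda)_i$ for $i\in B$ increases the energy density by at most

$$\sum_{i\in B}(\rho_{i+1}-\rho_i-\nu\cdot\nabla C_i)(m-\lambda_i)=\sum_{i\in B}(r^\nu_{i+1}-r^\nu_i)(m-\lambda_i).$$

Apply Lemma 1 to $r^\nu_a,\dots,r^\nu_c$. Their convex envelope is at least the restriction of $\operatorname{conv}r^\nu$, so $\gamma_j\le\beta^*_j$ by (11). The increase is thus at most $\sum_{a<j<c}\beta_j^*d_j^-$. Summing over the blocks and integrating proves (12).

For general $\lambda$, take the approximations $\lambda^k$ of Sect. 2.1. Since $\rho$ and $\beta^*$ are bounded, $E_{\beta^*}(\lambda^k)\to E_{\beta^*}(\lambda)$. By (5), $\Pi\lambda^k\to\Pi\lambda$ in $L^1$. Lower semicontinuity of the weighted total variation gives $\Pi\lambda\in\Lambda$ and (12).

Finally, for $\beta\ge\beta^*$ we obtain

$$E_\beta(\lambda)\ge E(\Pi\lambda)+\sum_j\int(\beta_j-\beta_j^*)d_j^-\ge E^*+\sum_j\int(\beta_j-\beta_j^*)d_j^-.$$

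Since $E_\beta=E$ on ordered functions, the remaining claims follow. ∎

In the total variation case, (2) and the identity $d_j+d_j^-=d_j^+$ give

$$E_{\beta^*}(\lambda)=\int\rho_1+\sum_i\int(\rho^{**}_{i+1}-\rho^{**}_i)\lambda_i+\sum_i\int C_i|D\lambda_i|+\sum_j\int(\rho_j-\rho_j^{**})\,d_j^+.\tag{13}$$

This describes a network with one binary segmentation problem in each layer. Consecutive layers are joined only by forward edges of capacity $\rho-\rho^{**}$, so they interact only where the data term lies above its convex envelope.

### 3.3 Optimality of the Penalty

For one particular image a smaller penalty may happen to work, for instance if the optimal labeling is constant. The next result shows that $\beta^*$ is the least penalty that can be chosen from local information.

**Proposition 2.** *Let $N\ge2$, and suppose that $\beta_j<\beta_j^*$ on a set of positive measure, for some $j$. Then there exist*

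- *an open set $U\Subset\Omega$ of arbitrarily small diameter,*
- *bounded data $\tilde\rho$, equal to $\rho$ on $U$ and nonnegative outside $U$,*
- *a binary $\lambda^1\in\Lambda$ that is ordered outside $U$,*

*such that the energies with data $\tilde\rho$ satisfy $\tilde E_\beta(\lambda^1)<\tilde E^*$.*

*Proof.* We construct a nearly optimal interface between two labels $a<j<c$, and then split it into two sheets that cross.

*Step 1: choice of the point.* In (11) it suffices to take the supremum over a countable dense set of directions. So there is a fixed $\nu$ for which $\beta_j<(r^\nu-\operatorname{conv}r^\nu)_j$ on a set $A$ of positive measure. Choose coordinates $x=(x',x_N)$ in which $\nu$ is the last basis vector.

Lebesgue measure is doubling for the metric $\max(|x'-y'|,|x_N-y_N|^{1/2})$. Hence the Lebesgue differentiation theorem holds for the balls of this metric [18, Ch. 1]. Choose a point of $A$ that is a Lebesgue point, in this sense, of $\beta_j$ and of all $\rho_k$ and $\nabla L_k$. Take it as the origin.

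Let $r=r^\nu(0)$. Let $a<j<c$ be the indices nearest to $j$ at which $r=\operatorname{conv}r$. The envelope has a constant slope $\kappa$ between $a$ and $c$. The numbers $R_k=r_k-\kappa L_k(0)$ therefore satisfy

$$R_a=R_c=\min_kR_k=:R,\qquad R_j=R+\beta_j(0)+\eta\quad\text{for some }\eta>0.\tag{14}$$

*Step 2: an energy identity.* Put

$$\psi(x)=x_N+\frac{\kappa|x'|^2}{2(N-1)},\qquad e=\frac{\nabla\psi}{|\nabla\psi|}.$$

Then $e$ is smooth, $e(0)=\nu$ and $\operatorname{div}e(0)=\kappa$. So the function $\hat R_k=\rho_k-\operatorname{div}(L_ke)$ has Lebesgue value $R_k$ at the origin.

For $0<\tau<1$ and small $\varepsilon>0$, define the lens

$$U=\{x:\ |\psi(x)|<\tau(\varepsilon^2-|x'|^2)\}.$$

Its volume is $c_N\tau\varepsilon^{N+1}$ for a constant $c_N>0$. It lies in the metric ball of radius $(1+|\kappa|)^{1/2}\varepsilon$, of which it fills a fraction independent of $\varepsilon$. Hence, for fixed $\tau$ and $\varepsilon\to0$,

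$$\sum_k\int_U|\hat R_k-R_k|+\int_U|\beta_j-\beta_j(0)|=o(|U|).\tag{15}$$

Let $\lambda^0$ be the labeling with label $c$ on $\{\psi>0\}$ and label $a$ elsewhere. Put

$$T(\lambda)=\sum_i\int C_i\big(|D\lambda_i|-e\cdot D\lambda_i\big)\ge0,$$

and note that $T(\lambda^0)=0$. Let $\lambda\in\Lambda$ agree with $\lambda^0$ outside $U$. Integration by parts and (2) give

$$E(\lambda)-E(\lambda^0)=T(\lambda)+\sum_k\int_U\hat R_k(d_k-d_k^0).$$

By (14) and (15), uniformly in such $\lambda$,

$$E(\lambda)-E(\lambda^0)=T(\lambda)+\int_U\Big(\sum_kR_kd_k-R\Big)+o(|U|).\tag{16}$$

If $\lambda$ is ordered, then $(d_k)$ is a probability vector, and consequently

$$E(\lambda)\ge E(\lambda^0)-o(|U|).\tag{17}$$

*Step 3: the fold.* Obtain $\lambda^1$ from $\lambda^0$ by setting, inside $U$, $\lambda_i^1=0$ for $a\le i<j$ and $\lambda_i^1=1$ for $j\le i<c$. In $U$ we then have $d_a=d_c=1$ and $d_j=-1$, and all other $d_k$ vanish. By (14)–(16),

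$$E_\beta(\lambda^1)=E(\lambda^0)-\eta|U|+T(\lambda^1)+o(|U|).$$

The displaced parts of the interfaces are the surfaces $\psi=\pm\tau(\varepsilon^2-|x'|^2)$, $|x'|<\varepsilon$. Their normals have direction $\nabla\psi\pm2\tau(x',0)$. Since $|\nabla\psi|\ge1$, each unit normal $\mathbf n$ satisfies $|\mathbf n-e|\le4\tau\varepsilon$, and so

$$1-e\cdot\mathbf n=\tfrac12|\mathbf n-e|^2\le8\tau^2\varepsilon^2.$$

For small $\varepsilon$, each surface has area at most twice that of the disc $\{|x'|<\varepsilon\}$. Therefore $T(\lambda^1)\le K\tau|U|$, where $K$ depends only on $N$ and $\max L_n$.

Fix $\tau$ with $K\tau\le\eta/2$, and then take $\varepsilon$ small. With (17) we get

$$E_\beta(\lambda^1)<\inf\{E(\lambda):\ \lambda\text{ ordered},\ \lambda=\lambda^0\text{ outside }U\}.\tag{18}$$

Changing the data outside $U$ adds the same constant to both sides of (18).

*Step 4: the data outside the lens.* Let $E^M$ be the energy with data $\rho_k$ in $U$ and $M(1-d_k^0)$ outside $U$. For ordered $\lambda$, the data term outside $U$ is nonnegative. For $M>0$ it vanishes only if $\lambda=\lambda^0$ there.

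Let $\lambda^{(M)}$ be ordered minimizers of $E^M$. Their energies are at most $E^0(\lambda^0)$. So, along a sequence $M\to\infty$, they converge in $L^1$ to an ordered $\lambda^{(\infty)}\in\Lambda$ that equals $\lambda^0$ outside $U$. By lower semicontinuity and (18),

$$\liminf E^M(\lambda^{(M)})\ge E^0(\lambda^{(\infty)})>E^0_\beta(\lambda^1).$$

Since $E^M_\beta(\lambda^1)=E^0_\beta(\lambda^1)$ for every $M$, a sufficiently large $M$ in this sequence gives the required data. ∎

### 3.4 Max-Flow without Backflow

We now pass from cuts to flows. Put $\mu=\min_k\rho_k$ and $f_j=\min(\mu,\ \rho_j-\beta_j^*)$.

**Proposition 3.** *There is a flow of value $E^*$ with $f_j\le p_j\le\rho_j$ for all $j$. In the total variation case this reads*

$$\min_k\rho(\ell_k,x)\le p_j(x)\le\rho(\ell_j,x).\tag{19}$$

*Proof.* Subtracting $\mu$ from all $\rho_j$ and $p_j$ preserves $\beta^*$ and (3), and lowers all values by $\int\mu$. So assume $\mu=0$. Then $f_j\le0\le\rho_j$.

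The set $\mathcal K=\{(p,q):f_j\le p_j\le\rho_j,\ |q_i|\le C_i\}$ is convex and weak-$*$ compact in $L^\infty$. For $\lambda\in X=(W^{1,1}\cap L^\infty)^{n-1}$, with no restriction on its range, put

$$\mathcal L(p,q;\lambda)=\int_\Omega\sum_jp_jd_j-\sum_iq_i\cdot\nabla\lambda_i\,dx.$$

This function is affine in $\lambda$, and linear and weak-$*$ continuous in $(p,q)$. Fan's minimax theorem [19], which requires compactness of only one of the two convex sets, gives

$$\max_{\mathcal K}\inf_X\mathcal L=\inf_X\max_{\mathcal K}\mathcal L.$$

By (2), $\inf_X\mathcal L$ equals $\int p_1$ if (3) holds, and $-\infty$ otherwise. On the other side,

$$\max_{\mathcal K}\mathcal L=\int_\Omega\sum_j\big(\rho_jd_j^+-f_jd_j^-\big)+\sum_iC_i|\nabla\lambda_i|\,dx.$$

Truncating every $\lambda_i$ to $[0,1]$ increases none of $d_j^+$, $d_j^-$ and $|\nabla\lambda_i|$, and their coefficients are nonnegative. After truncation the expression equals $E_{\rho-f}(\lambda)$. This is at least $E^*$ by Proposition 1, because $\rho-f\ge\beta^*$.

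So $\mathcal K$ contains a flow of value at least $E^*$, and (4) gives equality. In the total variation case $\rho_j-\beta_j^*=\rho_j^{**}\ge\mu$, which gives (19). ∎

For $\rho\ge0$ it follows that the reverse capacities $b_j=(\beta_j^*-\rho_j)^+$ suffice. For $N\geq2$ they are the least possible in the sense of Proposition 2. We next determine when they always vanish.

**Proposition 4.** *Let $N\ge2$. The following are equivalent.*

(a) *$C_i=h_iC$ for constants $h_i>0$ and a single function $C$.*

(b) *For all bounded $\rho\ge0$ there is a flow of value $E^*$ with all $p_j\ge0$.*

(c) *For all bounded $\rho\ge0$, the undirected cut energy*

$$\sum_j\int\rho_j|\lambda_{j-1}-\lambda_j|+\sum_i\int C_i|D\lambda_i|$$

*has infimum $E^*$ on $\Lambda$.*

*If (a) holds and $\rho>0$, then every minimizer of the undirected energy is ordered.*

*Proof.* Condition (a) is the total variation case with $\ell_{i+1}-\ell_i=h_i$. So (a) implies (b) by (19).

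Assume (b). Since $0\le\rho_j-p_j\le\rho_j$, inequality (4) gives $E^*\le E_\rho(\lambda)\le E_{2\rho}(\lambda)$ for all $\lambda\in\Lambda$. The undirected energy is $E_{2\rho}$, so (c) holds.

Suppose that (a) fails. Then $\theta_{j-1,j,j+1}=C_{j-1}/(C_{j-1}+C_j)$ is nonconstant for some $j$. As $\Omega$ is connected, its gradient is nonzero on a set of positive measure. On that set $\beta^*_j>0$ for the data $\rho=0$.

Apply Proposition 2 with $\rho=0$ and $\beta=0$. The resulting data $\tilde\rho\ge0$ vanish on $U$, and $\lambda^1$ is ordered outside $U$. The undirected energy of $\lambda^1$ is therefore $\tilde E(\lambda^1)<\tilde E^*$, and (c) fails.

The last claim follows from Proposition 1, since $2\rho>\rho-\rho^{**}$. ∎

### 3.5 Extension to Continuous Labelings

Let the labels range over $[0,1]$. Let $\rho$ be continuous on $[0,1]\times\overline\Omega$, and let $C$ be Lipschitz and positive on $\overline\Omega$. Put

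$$J(u)=\int_\Omega\rho(u(x),x)\,dx+\int_\Omega C|Du|,\qquad u\in BV(\Omega;[0,1]).$$

Let $\rho^{**}$ be the convex envelope of $\rho$ in $\ell$, and put $\gamma=\rho-\rho^{**}$. This function is jointly continuous, because taking the envelope preserves continuity on an interval and is nonexpansive in the supremum norm.

Extend $\lambda\in BV((0,1)\times\Omega;[0,1])$ by $1$ for $\ell<0$ and by $0$ for $\ell>1$. Then $\sigma=-D_\ell\lambda$ is a finite signed measure on $[0,1]\times\Omega$. For a bounded Borel function $\beta\geq0$ set

$$\mathcal E_\beta(\lambda)=\int\rho\,d\sigma+\int\beta\,d\sigma^-+\int C|D_x\lambda|.$$

**Proposition 5.** *If $\beta\ge\rho-\rho^{**}$, then $\min\mathcal E_\beta=\min J$. If the inequality is strict everywhere, then every minimizer of $\mathcal E_\beta$ is nonincreasing in $\ell$.*

*Proof.* The indicator of $\{\ell<u(x)\}$ has energy $J(u)$. It is therefore enough to prove $\mathcal E_\gamma(\lambda)\ge\min J$ for every $\lambda$.

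Take $h=1/(n-1)$, $\ell_j=(j-1)h$ and $C_i=hC$. Let $\lambda_i^h(x)$ be the mean of $\lambda(\cdot,x)$ over $(\ell_i,\ell_{i+1})$. By convexity,

$$\sum_i\int C_i|D\lambda_i^h|\le\int C|D_x\lambda|.$$

Let $\chi_j(\ell)=(1-|\ell-\ell_j|/h)^+$. The measure $d_j^h\,dx$ is the marginal on $\Omega$ of $\chi_j\sigma$. Hence $(d_j^h)^-dx$ is at most the marginal of $\chi_j\sigma^-$.

The restriction of $\rho^{**}$ to the grid is a convex minorant of the discrete data, so $\beta_j^*\le\gamma(\ell_j,\cdot)$. Let $I_h$ denote piecewise linear interpolation in $\ell$. Proposition 1 gives

$$\min J\le E^*\le E_{\beta^*}(\lambda^h)\le\int I_h\rho\,d\sigma+\int I_h\gamma\,d\sigma^-+\int C|D_x\lambda|.$$

The interpolants converge uniformly as $h\to0$, which proves the claim. ∎

The choice $\beta=2\rho$ is the functional of [6], which is equation (39) in [1], with its boundary conditions in the usual relaxed form. For continuous data it is thus exact when $\rho\ge0$, and all its minimizers are monotone when $\rho>0$.

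## 4 Algorithms

### 4.1 Graphs with Convex Priors

Let $V$ be a finite set of pixels with neighborhood system $\mathcal N$, and let

$$J(u)=\sum_{v\in V}\rho(u_v,v)+\sum_{(v,w)\in\mathcal N}g_{vw}(u_v-u_w).$$

We treat two cases.

(i) The labels are arbitrary, and $g_{vw}(y)=C_{vw}|y|$ with $C_{vw}\ge0$.

(ii) The labels are $1,\dots,n$, and each $g_{vw}$ is convex with minimum $g_{vw}(0)=0$.

In case (i), the lateral edges of the layered graph contribute

$$\mathcal R(\lambda)=\sum_{(v,w)}C_{vw}\sum_i(\ell_{i+1}-\ell_i)|\lambda_i(v)-\lambda_i(w)|.$$

In case (ii) we use the form of Ishikawa's graph given in [8]. Taking second differences writes the prior as a sum of terms $\omega(u_v-u_w-k)^+$ over ordered pairs $(v,w)$, with $\omega\ge0$ and integers $k\ge0$. Each such term contributes

$$\omega\sum_{i\in\mathbb Z}\big(\lambda_{i+k}(v)-\lambda_i(w)\big)^+\tag{20}$$

to $\mathcal R$, where $\lambda_i=1$ for $i\le0$ and $\lambda_i=0$ for $i\ge n$.

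Define $E$ and $E_\beta$ as before, with sums over $V$ in place of integrals and with regularizer $\mathcal R$. On labelings $E=J$, and the thresholding identity of Sect. 2.1 still holds. Let $\Pi$ act on each column with weights $\ell_{i+1}-\ell_i$.

**Proposition 6.** *In both cases,*

$$E(\Pi\lambda)\le E_{\rho-\rho^{**}}(\lambda)\qquad\text{for all }\lambda\in[0,1]^{(n-1)\times V}.$$

*In particular, if $\rho\ge0$, deleting all infinite edges leaves the value of the minimum cut unchanged. The penalty is optimal: if $\beta_j<\rho_j-\rho_j^{**}$ at a pixel, then that pixel belongs to a three-pixel instance of type (i) for which $\beta$ is not exact.*

*Proof.* By (2) and Lemma 1 with $r=\rho(\cdot,v)$, the map $\Pi$ increases the data term by at most the penalty. It remains to show $\mathcal R(\Pi\lambda)\le\mathcal R(\lambda)$.

We use the argument of Crandall and Tartar [16]. Since $\Pi$ preserves order and weighted sums,

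$$\sum_iw_i(\Pi z-\Pi y)_i^+\le\sum_iw_i\big(\Pi(z\vee y)-\Pi y\big)_i=\sum_iw_i(z-y)_i^+.\tag{21}$$

This settles case (i). In case (ii), let $z$ be the column of $v$ followed by $k$ zeros, and let $y$ be the column of $w$ preceded by $k$ ones. By (6), this padding commutes with $\Pi$, since each added entry can be taken as its own block. So (21) shows that (20) does not increase.

For optimality, let $a<j<c$ be the indices nearest to $j$ where $\rho=\rho^{**}$ at the given pixel. Let $\kappa$ be the slope of $\rho^{**}$ between them. Attach two neighbors, forced by large data costs to take the labels $a$ and $c$. Give their edges weights $A,B>0$, respectively, with $B-A=\kappa$.

The cost of label $k$ at the middle pixel is

$$\rho_k+A|\ell_k-\ell_a|+B|\ell_k-\ell_c|\ \ge\ \rho_k-\kappa\ell_k+B\ell_c-A\ell_a.$$

The right side is minimal at $k=a$, where equality holds. So label $a$ is optimal. The folded column with $d_a=d_c=1$ and $d_j=-1$ changes this cost by

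$$\rho_c-\rho_j+\beta_j-\kappa(\ell_c-\ell_j)=\beta_j-(\rho_j-\rho_j^{**})<0.\qquad∎$$

### 4.2 Labeling by an Undirected Cut

Consider case (i) with $\rho\ge0$. Adding large constants as in [5] also produces an undirected graph. However, it shifts the optimal value, so a relative error in the cut no longer bounds the relative error in $J$. Proposition 6 makes the shift unnecessary.

**Algorithm 1** (Cut, pool and threshold)

1. Build the undirected layered graph, with capacities $\rho(\ell_j,v)$ along the columns and $C_{vw}(\ell_{i+1}-\ell_i)$ within the layers.
2. Compute a $(1+\varepsilon)$-approximate minimum $s$–$t$ cut $\lambda$, which may have folds.
3. Compute $\Pi\lambda$ in each column.
4. Return the best labeling $1_{\{\Pi\lambda>t\}}$ over $0\le t<1$.

For step 2 we use the result of Agarwal et al. [20]. In an undirected graph of size $Z$ with polynomially bounded integer capacities, their randomized PRAM algorithm finds such a cut with high probability. It uses $O(Z\varepsilon^{-3}\operatorname{polylog}Z)$ work and $O(\varepsilon^{-3}\operatorname{polylog}Z)$ depth.

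**Proposition 7.** *In case (i) with $\rho\ge0$, Algorithm 1 returns a labeling $u$ with $J(u)\le(1+\varepsilon)\min J$. Let $Z=n(|V|+|\mathcal N|)$ and $0<\varepsilon<1$, and suppose that the labels, data and weights are integers bounded polynomially in $Z$. Then the algorithm has a randomized implementation that succeeds with high probability, with $O(Z\varepsilon^{-3}\operatorname{polylog}Z)$ work and $O(\varepsilon^{-3}\operatorname{polylog}Z)$ depth.*

*Proof.* The cut $\lambda$ has capacity $E_{2\rho}(\lambda)$, and every labeling is a cut of capacity $J$. By thresholding and Proposition 6,

$$J(u)\le E(\Pi\lambda)\le E_{2\rho}(\lambda)\le(1+\varepsilon)\min J.$$

By (6), step 3 amounts to computing the upper convex hull of the weighted partial sums of each column. In step 4, each of the $O(Z)$ edges is cut for $t$ in an interval. So all thresholds can be evaluated by sorting the endpoints and taking prefix sums. Both steps take $O(Z\operatorname{polylog}Z)$ work and polylogarithmic depth. ∎

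## 5 Examples

**Example 1 (Sorting is not sharp).** Take three equally spaced labels, data $(0,1,0)$ and the folded column $\lambda=(0,1)$. Its penalized data cost is $-1+\beta_2$. Sorting gives the column $(1,0)$, of cost $1$, and so requires $\beta_2\ge2$. Isotonic regression gives $(\frac12,\frac12)$, of cost $0$, and requires only $\beta_2\ge1=\beta_2^*$.

**Example 2 (Layer-dependent capacities).** For three labels, (9) becomes

$$\beta_2^*=\left(\rho_2-\frac{C_2\rho_1+C_1\rho_3}{C_1+C_2}+\frac{|C_2\nabla C_1-C_1\nabla C_2|}{C_1+C_2}\right)^+.$$

Even zero data need a positive penalty wherever $\nabla(C_1/C_2)\neq0$.

**Example 3 (Continuity of the capacities is not enough).** Let $\Omega=(-1,2)$ and $n=3$. Let $C_1=2+F$ and $C_2=2-F$, where $F$ is the Cantor function, extended by constants. Take the data $(4,4,0)$ on $(-1,0)$, $(0,0,0)$ on $(0,1)$, and $(0,4,4)$ on $(1,2)$.

A labeling that avoids label 3 on $(-1,0)$, or label 1 on $(1,2)$, costs at least $4$. In any other labeling, $\lambda_2$ and $\lambda_1$ jump down at some points $x_2\le x_1$, at cost $4+F(x_1)-F(x_2)\ge4$. So $E^*=4$, and a single jump from label 3 to label 1 at any $y\in(0,1)$ is optimal.

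For any flow, $q_1$ and $q_2$ are absolutely continuous. Integrating the conservation law against this labeling gives $\int p_1\le q_1(y)+q_2(y)$. A flow of value $4$ would therefore have $q_1=C_1$ on $(0,1)$, which is impossible because $F$ is not absolutely continuous. Hence no flow with integrable $p$ attains $E^*$.

## 6 Conclusions

We determined the penalty that replaces the infinite edges of the layered max-flow model with positive Lipschitz capacities, and showed that it is locally the least possible in dimension at least two. It accounts for the non-convexity of the data and for the spatial variation of the ratios between layer capacities. For total variation the second effect is absent, so nonnegative data need no backflow and the undirected model is exact. The same regression argument handles continuous labels and convex priors on graphs. Our results do not cover the forward-difference discretization of isotropic total variation, which lacks an exact coarea formula.

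## References

1. Bae, E., Yuan, J., Tai, X.-C., Boykov, Y.: A fast continuous max-flow approach to non-convex multi-labeling problems. In: Efficient Algorithms for Global Optimization Methods in Computer Vision. LNCS, vol. 8293, pp. 134–154. Springer (2014)
2. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25**, 1333–1336 (2003)
3. Roy, S., Cox, I.J.: A maximum-flow formulation of the N-camera stereo correspondence problem. In: ICCV (1998)
4. Ishikawa, H., Geiger, D.: Occlusions, discontinuities, and epipolar lines in stereo. In: ECCV (1998)
5. Boykov, Y., Veksler, O., Zabih, R.: Markov random fields with efficient approximations. In: CVPR (1998)
6. Pock, T., Schoenemann, T., Graber, G., Bischof, H., Cremers, D.: A convex formulation of continuous multi-label problems. In: ECCV. LNCS, vol. 5304, pp. 792–805. Springer (2008)
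7. Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. **3**, 1122–1145 (2010)
8. Zach, C., Häne, C.: Compact relaxations for MAP inference in pairwise MRFs with piecewise linear priors. arXiv:1308.3101 (2013)
9. Ajanthan, T., Hartley, R., Salzmann, M.: Memory efficient max flow for multi-label submodular MRFs. arXiv:1702.05888 (2017)
10. Hochbaum, D.S.: An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM **48**, 686–701 (2001)
11. Darbon, J., Sigelle, M.: Image restoration with discrete constrained total variation, Part I. J. Math. Imaging Vis. **26**, 261–276 (2006)
12. Chambolle, A.: Total variation minimization and a class of binary MRF models. In: EMMCVPR (2005)
13. Azevedo, A., Rodrigues, J.F., Santos, L.: The N-membranes problem for quasilinear degenerate systems. Interfaces Free Bound. **7**, 319–337 (2005)
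14. Bouchitté, G., Fragalà, I.: A duality theory for non-convex problems in the calculus of variations. Arch. Ration. Mech. Anal. **229**, 361–415 (2018)
15. Robertson, T., Wright, F.T., Dykstra, R.L.: Order Restricted Statistical Inference. Wiley (1988)
16. Crandall, M.G., Tartar, L.: Some relations between nonexpansive and order preserving mappings. Proc. Amer. Math. Soc. **78**, 385–390 (1980)
17. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
18. Heinonen, J.: Lectures on Analysis on Metric Spaces. Springer (2001)
19. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
20. Agarwal, A., Khanna, S., Li, H., Patil, P., Wang, C., White, N., Zhong, P.: Parallel approximate maximum flows in near-linear work and polylogarithmic depth. In: SODA (2024)
21. Chan, T.F., Esedoğlu, S., Nikolova, M.: Algorithms for finding global minimizers of image segmentation and denoising models. SIAM J. Appl. Math. **66**, 1632–1648 (2006)
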